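# A short convergence proof for a generalized gradient projection method for minimax problems with inequality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ma, Zhang and Liu proposed a generalized gradient projection algorithm with a working set for inequality constrained minimax problems. They proved that its accumulation points are stationary, assuming continuously differentiable data, a linear independence condition at feasible points, and bounded iterates. We give a short, self-contained proof for the same algorithm under the first two assumptions alone. The main step is to replace a convergent subsequence by the subsequence of its successors. If the limit were not stationary, the working sets of the successors would contain all indices active there, and one rejected line search inequality would give a contradiction. Under the same two assumptions, the whole sequence converges whenever it has an isolated accumulation point.

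**MSC:** 90C30; 49K35; 65K05

**Keywords:** minimax problems; inequality constraints; generalized gradient projection; working set; global and strong convergence

## 1 Introduction

Worst-case models in control, engineering design and portfolio selection lead to the minimax problem

$$\min F(x):=\max_{j\in I}f_j(x),\qquad \text{s.t. } f_j(x)\le 0,\quad j\in J, \tag{1}$$

where $I\ne\emptyset$ and $J$ are disjoint finite sets and each $f_j:R^n\to R$ is continuously differentiable. Since $F$ is generally nonsmooth, one usually applies a nonsmooth method [2], smooths the maximum [3], or passes to a smooth program with one more variable [4].

Generalized gradient projection methods, which descend from Rosen's method [5], compute the search direction from an explicit formula. See Jian [6] for smooth programs and Ma and Jian [7] for minimax problems. Their cost falls when only a working set of nearly active functions is retained. Active set identification is studied in [8, 9], and working sets that use information from the preceding iteration appear in [10, 11].

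Ma, Zhang and Liu [1] combined these techniques for problem (1). Their main theorem [1, Theorem 1] says that every accumulation point of their algorithm is stationary, provided that a linear independence condition holds and the iterates are bounded. Their proof is the only one known to us. It imports several matrix facts from [6] and uses boundedness to show that $\|x^{k+1}-x^k\|\to0$, so that limits can be taken at iterations $k-1$ and $k$ together. It then bounds the step sizes from below by Taylor estimates in five cases, with error terms for the nearly active indices.

Our proof leaves the algorithm and its parameter ranges unchanged. It is simpler in three respects.

1. We move forward from $k$ to $k+1$. The step leaving $x^k$ is controlled by the data near the accumulation point, so the estimates along the whole sequence and the boundedness assumption are not needed.
2. We apply the descent inequality at the limit point itself. The error terms disappear, and no lower bound on the step sizes is needed.
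3. We write objective and constraint functions in one notation, so the line search is analyzed through a single inequality.

Several ingredients are known. Lemma 1 condenses the algebra of [1, Lemmas 1 and 2] into a form that survives passage to the limit, in the spirit of Zangwill's closed maps [12]. Applying the mean value theorem to the last rejected Armijo step is classical [13, Proposition 1.2.1]. Arguments involving two consecutive iterations occur in [1] and in the analysis of QP-free methods [14]. The proof of Theorem 2 is the standard argument for isolated accumulation points; compare [15, Lemma 4.10]. Everything we need from these sources is proved below.

Section 2 states the algorithm and its descent property, and Section 3 proves convergence. Section 4 gives an example, and Section 5 concludes.

## 2 Description of algorithm

Let $X$ be the feasible set of (1). Put $\theta_j=1$ for $j\in I$ and $\theta_j=0$ for $j\in J$, and define

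$$h_j(x):=\theta_jF(x)-f_j(x),\qquad A(x):=\{j\in I\cup J:h_j(x)=0\},\qquad I(x):=A(x)\cap I.$$

The slacks $h_j$ are continuous, and they are nonnegative on $X$. A point $x\in X$ is *stationary* if there are multipliers $\lambda_j\ge0$, $j\in I\cup J$, with

$$\sum_j\lambda_j\nabla f_j(x)=0,\qquad \sum_j\theta_j\lambda_j=1,\qquad \lambda_jh_j(x)=0\ \text{ for all } j. \tag{2}$$

Our only assumption is Assumption A1 of [1].

**Assumption A1** Each $f_j$ is continuously differentiable. For every $x\in X$ there is an $l\in I(x)$ for which the vectors $\nabla f_j(x)-\theta_j\nabla f_l(x)$, $j\in A(x)\setminus\{l\}$, are linearly independent.

**Remark 1** The independence then holds for every $l\in I(x)$. Indeed, consider the vectors $(\nabla f_j(x),\theta_j)\in R^{n+1}$, $j\in A(x)$. Subtracting $\theta_j(\nabla f_l(x),1)$ from the $j$th vector for each $j\ne l$ shows that their independence is equivalent to the condition for $l$, whichever $l\in I(x)$ is chosen.

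Take $x\in X$, $l\in I(x)$ and any set $L\subseteq(I\cup J)\setminus\{l\}$. Write $g=\nabla f_l(x)$, $a_j=\nabla f_j(x)-\theta_jg$ and $D_j=h_j(x)^p$, where $p\ge1$ is a parameter. Form the matrices

$$N=(a_j,\ j\in L),\qquad D=\operatorname{diag}(D_j,\ j\in L),\qquad M=N^TN+D. \tag{3}$$

The matrix $M$ is positive definite. For if $y^TMy=\|Ny\|^2+\sum_jD_jy_j^2$ vanishes, then $y$ is supported on $L\cap A(x)$ and $Ny=0$, so $y=0$ by Remark 1. We may therefore define

$$Q=M^{-1}N^T,\qquad \mu=-Qg,\qquad r=g+N\mu. \tag{4}$$

Here $r$ is the generalized projected gradient, written $Pg$ in [1]. With $\theta_L=(\theta_j,\ j\in L)$ and a parameter $\xi>0$, let

$$\omega=\sum_{j\in L}\max\{-\mu_j,\mu_jD_j\},\qquad \bar\omega=\max\{\theta_L^T\mu-1,0\}, \tag{5}$$

$$\rho=\|r\|^2+\omega+\bar\omega^2,\qquad \varrho=\frac{\rho^{1+\xi}}{1+\|\mu\|_1}. \tag{6}$$

Every summand of $\omega$ is nonnegative. For $u\in R^L$ and $e=(1,\dots,1)^T$, define the direction

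$$d=-\rho^\xi r+Q^Tb,\qquad\text{where } b=\rho^\xi(u+\bar\omega\theta_L)-\varrho e. \tag{7}$$

If $L=\emptyset$, all sums over $L$ are zero, so that $r=g$ and $d=-\rho^\xi g$. The direction of [1, (16)–(18)], where $v=u+\bar\omega\theta_L$, corresponds to the choice

$$u_j=-1\ \text{ if }\mu_j<0,\qquad u_j=D_j\ \text{ if }\mu_j\ge0. \tag{8}$$

This rule is discontinuous. We use only the following consequences of it, which are preserved under limits:

$$-1\le u_j\le D_j\quad(j\in L),\qquad \mu^Tu=\omega. \tag{9}$$

We call $(x,l,L,u)$ a *state at $x$* if $x,l,L$ are as above and $u$ satisfies (9).

**Lemma 1** *Under Assumption A1, every state has the following properties.*

(i) *If $\varrho=0$, then $d=0$ and $x$ is stationary.*

(ii) *$\nabla f_j(x)^Td\le-\varrho$ for all $j\in A(x)\cap(L\cup\{l\})$.*

*Proof* (i) Here $\rho=0$, so $d=0$, $r=0$ and $\omega=\bar\omega=0$. From $\omega=0$ we get $\mu_j\ge0$ and $\mu_jh_j(x)=0$ for $j\in L$. From $\bar\omega=0$ we get $\theta_L^T\mu\le1$. Since $r=0$, (2) holds with $\lambda_j=\mu_j$ on $L$, $\lambda_l=1-\theta_L^T\mu$, and all other multipliers zero.

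(ii) By (4), $N^Tr=-M\mu+N^TN\mu=-D\mu$. Hence

$$g^Tr=(r-N\mu)^Tr=\|r\|^2+\mu^TD\mu\ge\|r\|^2.$$

Also $\mu^Tu=\omega$ by (9), and $\bar\omega\,\theta_L^T\mu=\bar\omega^2+\bar\omega$ by (5). Therefore

$$g^Td=-\rho^\xi g^Tr-\mu^Tb\le-\rho^\xi(\rho+\bar\omega)+\varrho\|\mu\|_1=-\varrho-\rho^\xi\bar\omega, \tag{10}$$

which settles $j=l$.

For $j\in A(x)\cap L$ we have $D_j=0$, so $a_j^Tr=0$. Moreover, $N^Ta_j$ is the $j$th column of $M$, so $Qa_j$ is the $j$th unit vector. Thus $a_j^Td=b_j\le\theta_j\rho^\xi\bar\omega-\varrho$, because $u_j\le D_j=0$. Adding $\theta_j$ times (10) gives $\nabla f_j(x)^Td\le-(1+\theta_j)\varrho\le-\varrho$. □

In this notation the algorithm of [1] reads as follows. An index $k$ marks the quantities of iteration $k$.

**Algorithm A**

*Step 0.* Fix $x^0\in X$, $\alpha,\beta\in(0,1)$, $\varepsilon>0$, $p\ge1$ and $\xi>0$. Set $\tilde\varrho_0=\varepsilon$ and $k=0$.

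*Step 1.* Pick any $l_k\in I(x^k)$ and set $L_k=\{j\ne l_k:h_j(x^k)\le\tilde\varrho_k\}$. The working set is $L_k\cup\{l_k\}$. Evaluate (3)–(6) at $(x^k,l_k,L_k)$, and stop if $\rho_k=0$.

*Step 2.* Form $u^k$ by (8) and $d^k$ by (7).

*Step 3.* Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that

$$f_j(x^k+td^k)-f_j(x^k)\le h_j(x^k)-\theta_j\alpha t\varrho_k\qquad\text{for all } j\in I\cup J. \tag{11}$$

*Step 4.* Set $x^{k+1}=x^k+t_kd^k$ and $\tilde\varrho_{k+1}=\min\{\varepsilon,\varrho_k\}$. Increase $k$ by one and return to Step 1.

**Remark 2** Condition (11) says exactly that $F(x^k+td^k)\le F(x^k)-\alpha t\varrho_k$ and $x^k+td^k\in X$, which is the line search of [1]. It holds for all small $t>0$. For $j\notin A(x^k)$ this follows from $h_j(x^k)>0$. Every $j\in A(x^k)$ is in the working set, so Lemma 1(ii) gives $\nabla f_j(x^k)^Td^k\le-\varrho_k<-\theta_j\alpha\varrho_k$. Thus the algorithm is well defined and its iterates are feasible.

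## 3 Convergence analysis

We first show that a limit of states is a state, and that the successors of a suitable subsequence have the same limit.

**Lemma 2** *Under Assumption A1, let the iterates $x^k$ of Algorithm A tend to $x^*$ along an infinite index set. Then there are an infinite subset $\mathcal K$ of this set and a state $(x^*,l,L,u^*)$, with associated quantities $d^*$ and $\varrho_*$, such that along $\mathcal K$*

$$(l_k,L_k)=(l,L),\qquad d^k\to d^*,\qquad \varrho_k\to\varrho_*,\qquad t_k\varrho_k\to0,\qquad x^{k+1}\to x^*.$$

*Proof* There are finitely many pairs $(l_k,L_k)$, and (9) bounds $u^k$ on the given index set. So we can choose $\mathcal K$ on which $(l_k,L_k)=(l,L)$ is constant and $u^k$ tends to some $u^*$. By continuity, $x^*\in X$ and $l\in I(x^*)$, so $M$ is invertible at $(x^*,l,L)$. Hence all quantities in (3)–(7) converge to their values at $(x^*,l,L,u^*)$, and (9) holds in the limit.

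The sequence $\{F(x^k)\}$ decreases and has a convergent subsequence, so it converges. Thus

$$0\le\alpha t_k\varrho_k\le F(x^k)-F(x^{k+1})\to0.$$

If $\varrho_*>0$, this gives $t_k\to0$ along $\mathcal K$. If $\varrho_*=0$, then $d^*=0$ by Lemma 1(i), while $t_k\le1$. In both cases $x^{k+1}-x^k=t_kd^k\to0$ along $\mathcal K$. □

The next result is [1, Theorem 1] without the assumption that the iterates are bounded (Assumption A2 there).

**Theorem 1** *Under Assumption A1, Algorithm A either stops at a stationary point of (1) or generates an infinite sequence all of whose accumulation points are stationary.*

*Proof* If the algorithm stops, Lemma 1(i) applies. Otherwise, suppose that an accumulation point $x^*$ is not stationary. By Lemma 1(i), every state at $x^*$ has $\varrho>0$.

Lemma 2 therefore yields an infinite set $\mathcal K_0$ along which $x^{k+1}\to x^*$ and $\tilde\varrho_{k+1}=\min\{\varepsilon,\varrho_k\}$ has a positive limit. Apply Lemma 2 again, now to the successors $\{k+1:k\in\mathcal K_0\}$, to obtain $\mathcal K$ and a state $(x^*,l,L,u^*)$. Along $\mathcal K$ the threshold $\tilde\varrho_k$ has a positive limit, while $h_j(x^k)\to0$ for $j\in A(x^*)$. Hence $A(x^*)\subseteq L\cup\{l\}$, and Lemma 1(ii) gives

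$$\nabla f_j(x^*)^Td^*\le-\varrho_*\qquad\text{for all } j\in A(x^*). \tag{12}$$

Since $\varrho_*>0$, we have $t_k\to0$ along $\mathcal K$. So for large $k\in\mathcal K$ the trial step $s_k=t_k/\beta$ was rejected. Some fixed index $j$ violates (11) at $t=s_k$ for infinitely many $k\in\mathcal K$. For these $k$, as $\theta_j\le1$,

$$f_j(x^k+s_kd^k)-f_j(x^k)>h_j(x^k)-\alpha s_k\varrho_k. \tag{13}$$

Letting $k\to\infty$ in (13) gives $h_j(x^*)\le0$, so $j\in A(x^*)$. Now drop the term $h_j(x^k)\ge0$ from (13), divide by $s_k$, and apply the mean value theorem. In the limit,

$$\nabla f_j(x^*)^Td^*\ge-\alpha\varrho_*>-\varrho_*,$$

contrary to (12). □

Lemma 2 also yields the strong convergence result [1, Theorem 2], again without assuming bounded iterates.

**Theorem 2** *Under Assumption A1, if Algorithm A generates an infinite sequence $\{x^k\}$ with an isolated accumulation point $x^*$, then $x^k\to x^*$ and $x^*$ is stationary.*

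*Proof* Take a closed ball $B$ of positive radius centered at $x^*$ that contains no other accumulation point, and let $\mathcal S=\{k:x^k\in B\}$. This set is infinite, and $x^k\to x^*$ along $\mathcal S$ by compactness. If infinitely many $k\in\mathcal S$ had $x^{k+1}\notin B$, Lemma 2 applied to these indices would give a subsequence with $x^{k+1}\to x^*$, which is impossible. Hence $\mathcal S$ contains all large integers, and $x^k\to x^*$. Stationarity follows from Theorem 1. □

## 4 An example

One might hope to prove Theorem 1 more directly by showing that $\rho_k\to0$. The following example, which the proofs above do not use, shows that this can fail.

Let $n=1$, $I=\{1\}$, $J=\{2\}$, $f_1(x)=x$ and $f_2(x)=-x$. Assumption A1 holds, and $0$ is the only stationary point. Take $p=\xi=1$, $\beta=1/2$ and $x^0=\pi$. For $L=\emptyset$ we have $\rho=1$ and $d=-1$. For $L=\{2\}$ we have

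$$\mu=\frac1{1+x},\qquad r=\omega=\frac{x}{1+x},\qquad \bar\omega=0,\qquad u=x,$$

so $\varrho$ and $d$ are $O(x^2)$ as $x\to0$.

In either case $x^{k+1}$ is a nonconstant rational function of $x^k$ with rational coefficients. All iterates are therefore transcendental, hence nonzero, and the algorithm never stops. The iterates decrease, and their limit is $0$ by Theorem 1.

If $k$ is large and $L_k=\{2\}$, then $h_2(x^{k+1})=x^{k+1}>\varrho_k\ge\tilde\varrho_{k+1}$, so $L_{k+1}=\emptyset$. Thus $\rho_k=1$ infinitely often, and at these iterations the working set misses the constraint that is active at the limit.

## 5 Conclusions

For the algorithm of Ma, Zhang and Liu, under Assumption A1 alone, we have shown that:

(1) every accumulation point of the iterates is stationary;

(2) the iterates converge whenever they have an isolated accumulation point.

The proofs rest on one descent inequality and one compactness lemma, the latter applied to a subsequence and then to its successors. The boundedness assumption of [1] serves only to guarantee that an accumulation point exists.
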